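# An extension of the entropy method to high probability sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning $n$ independent variables on an event of probability $1-p$ can destroy the Efron–Stein inequality, even when $p$ is exponentially small. We show that conditioning slightly further restores it with a universal constant, at a cost of probability $O(\sqrt n\,p)$. This is optimal. Tensorization of entropy can be restored as well, at a cost of $O(n^{1/2+\varepsilon}p)$. This yields a single event on which all functions with bounded differences on the original event are subgaussian around their conditional expectations, with no additive error. The results hold in general product spaces.

## 1 Introduction

Let $X=(X_1,\dots,X_n)$ have independent entries and take values in $\mathcal X=\prod_i\mathcal X_i$. Until Section 5, $\mathcal X$ is finite and all its points have positive probability. Given a distribution $\mu$ on $\mathcal X$, write $\mu_i f$ for the conditional expectation of $f$ under $\mu$ given all entries but the $i$-th, and set
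$$\mathcal D_\mu(f)=\sum_i\mu[(f-\mu_if)^2],\qquad \mathcal E_\mu(f)=\sum_i\mu\Big[f\log\frac f{\mu_if}\Big],\qquad \mathrm{Ent}_\mu f=\mu\Big[f\log\frac f{\mu f}\Big].$$

**Definition 1 (tensorization).** The distribution $\mu$ satisfies the Efron–Stein inequality $\mathrm{ES}(K)$ if $\mathrm{Var}_\mu f\le K\mathcal D_\mu(f)$ for all $f$. It satisfies approximate tensorization of entropy $\mathrm{AT}(K)$ if $\mathrm{Ent}_\mu f\le K\mathcal E_\mu(f)$ for all $f\ge0$.

Linearizing around $f=1$ shows that $\mathrm{AT}(K)$ implies $\mathrm{ES}(K)$. The entropy method derives McDiarmid's inequality [15], and many others, from the following fact.

**Proposition 1 ([5, Chapters 3 and 4]).** *The law of $X$ satisfies $\mathrm{ES}(1)$ and $\mathrm{AT}(1)$.*

Combes [8] considers functions that are only controlled on a set $\mathcal Y\subset\mathcal X$, where $p=\mathbb P[X\notin\mathcal Y]$ is small.

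**Definition 2 (bounded differences on a subset [8]).** A function $f$ has $c$-bounded differences on $\mathcal Y$ if $|f(x)-f(y)|\le c_i$ whenever $x,y\in\mathcal Y$ differ only in entry $i$.

He observes that the entries are no longer independent given $X\in\mathcal Y$, and avoids the difficulty by modifying $f$ outside $\mathcal Y$. We ask instead how much of Proposition 1 survives the conditioning. On $\mathcal Y$ itself, nothing need survive.

**Example 1.** Let $X$ be uniform on $\{0,1\}^n$ and $\mathcal Y=\{x:\sum_ix_i\ne k\}$, with $n/4\le k\le n/2$. The indicator of $\{\sum_ix_i<k\}$ has $0$-bounded differences on $\mathcal Y$. A distribution on $\mathcal Y$ that charges both sides of the missing layer therefore satisfies $\mathrm{ES}(K)$ for no finite $K$. One must discard a further probability of at least $\delta=\mathbb P[\sum_iX_i<k]$, and standard binomial estimates give $\delta\sqrt{\log(e/\delta)}\asymp\sqrt n\,p$.

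The question is then whether every event of high probability contains an event, almost as likely, on which the entries satisfy Proposition 1 up to a constant independent of $n$. We show that it does, and that Example 1 is essentially the worst case.

## 2 Related work

Kutin [12] and Warnke [17] treat differences that are bounded with high probability, using an additional worst-case bound. Kontorovich [11] treats subgaussian differences. The argument of [8] needs no worst-case bound, but it uses that $f$ is Lipschitz on $\mathcal Y$ for the weighted Hamming distance. This is stronger than Definition 2, and Example 1 with $k=n/2$ shows that the inequality of [8] can fail under Definition 2 alone. Bobkov, Nayar and Tetali [4] prove concentration for restricted measures, again for functions that are Lipschitz in the ambient distance. On $\{0,1\}^n$, it follows from [7, Theorem 1.8] that a function satisfying Definition 2 can be given bounded differences everywhere by changing it on a set of probability $4np$. That set depends on the function.

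Approximate tensorization is usually proved under a weak dependence assumption, as in [6], and an arbitrary event offers none. Austin [1] splits general measures on product spaces into many pieces that concentrate at scale $n$. The closest results to ours concern the pruning of damaged expanders [2, 16]. On the cube, pruning for conductance [16] requires $p=O(1/n)$, and Cheeger's inequality then gives $\mathrm{ES}(O(n))$. We obtain $\mathrm{ES}(O(1))$ for $p$ up to order $n^{-1/2}$, the scale of Harper's vertex isoperimetric inequality [9]. We know of no earlier pruning theorem for $\mathrm{AT}(K)$.

We borrow greedy removal from the pruning literature. Lemma 2 adapts a semigroup argument of Ledoux [13]. Charging a boundary edge to either of its endpoints is the idea behind the robust Talagrand inequality of Khot, Minzer and Safra [10]. Lemmas 4 and 6 use the truncation method of Maz'ya [14, 3], and Lemma 5 is an entropic form of the ground state transform.

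For entropy, pruning in the usual sense cannot work.

**Example 2.** Let $n\ge4$, let the $X_i$ be Bernoulli$(n^{-1/2})$, and let $\mathcal Y=\{\sum_ix_i\ge\sqrt n/2\}$, so that $p\le e^{-\sqrt n/8}$. Let $\mu$ be the law of $X$ conditioned on any $\mathcal Z\subset\mathcal Y$ of probability at least $1/2$. Choose $x\in\mathcal Z$ with the fewest ones, and let $f=\mathbf 1_{\{x\}}$. Then
$$\mathcal E_\mu(f)\le2\sqrt n\,\mu(x),\qquad \mathrm{Ent}_\mu f\ge\mu(x)\big(\tfrac14\sqrt n\log n-\log2\big).$$
So $\mathrm{AT}(K)$ forces $K\ge\frac18\log n-1$.

For entropy we therefore allow the event to depend on an auxiliary random variable.

## 3 Conditional Tensorization Inequalities

### 3.1 Statement

Throughout, $C$ denotes a universal constant, whose value may change from line to line.

**Proposition 2.** *There is a universal $C$ such that, if $C\sqrt n\,p<1$, there exists $\mathcal Z\subset\mathcal Y$ for which the law of $X$ given $X\in\mathcal Z$ satisfies $\mathrm{ES}(C)$, and $\delta=\mathbb P[X\in\mathcal Y\setminus\mathcal Z]$ satisfies*
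$$\delta\sqrt{\log(e/\delta)}\le C\sqrt n\,p .$$

Let $\xi$ be uniform on $[0,1]$ and independent of $X$.

**Proposition 3.** *There is a universal $C$ such that the following holds for all $\varepsilon\in(0,1/2]$. If $Cn^{1/2+\varepsilon}p<1$, there exists $w:\mathcal X\to[0,1]$, vanishing outside $\mathcal Y$, such that the event $\mathcal A=\{\xi<w(X)\}$ has*
$$\mathbb P[\mathcal A]\ge1-Cn^{1/2+\varepsilon}p,$$
*and the law of $X$ given $\mathcal A$ satisfies $\mathrm{AT}(C/\varepsilon^2)$.*

We make three comments.

(i) Nothing is assumed about $\mathcal Y$ beyond its probability. The constants do not depend on the sets $\mathcal X_i$ or on the laws of the entries. The events $\{X\in\mathcal Z\}$ and $\mathcal A$ serve all functions at once.

(ii) By Example 1, the bound in Proposition 2 is optimal up to $C$, and the exponent $1/2$ in Proposition 3 cannot be lowered. By Example 2, the variable $\xi$ is necessary.

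(iii) Taking $\varepsilon$ of order $1/\log n$ gives $\mathrm{AT}(C\log^2n)$ at cost $C\sqrt n\,p$. We do not know whether this cost is compatible with $\mathrm{AT}(C)$.

The proof attaches a perimeter to $\mathcal Y$, of order $\sqrt n\,p$, and shows that it bounds the total mass of the obstructions to tensorization. For variance we delete these obstructions one by one. For entropy we damp them one scale at a time, and check that each scale creates little new perimeter.

### 3.2 Proof

**Notation.** Write $\mathbb E_i$ for integration over the $i$-th entry, and $\nabla_i=I-\mathbb E_i$. A *weight* is a function $w:\mathcal X\to[0,1]$. Put $f_i^w=\mathbb E_i[wf]/\mathbb E_iw$, with $0/0=0$, and $\phi(s,t)=s\log(s/t)-s+t$. Define
$$\mathcal D_w(f)=\sum_i\mathbb E[w|f-f_i^w|^2],\qquad\mathcal E_w(f)=\sum_i\mathbb E[w\,\phi(f,f_i^w)].$$
If $\mu$ has density $w/\mathbb Ew$ with respect to the law of $X$, these equal $\mathbb Ew$ times $\mathcal D_\mu(f)$ and $\mathcal E_\mu(f)$. Both sums can only increase when $f_i^w$ is replaced by another function not depending on $x_i$. We call this the *minimum property*.

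Comparing both sides as $s/t$ tends to $0$, $1$ and $\infty$ gives the equivalence in
$$(s-t)^2\le\phi(s^2,t^2)\asymp(s-t)^2\big(1+\log_+(s/t)\big), \tag{1}$$
and the inequality follows from $\log r\ge1-1/r$. With the minimum property we obtain, for $0\le h\le1$ and $0<a\le1$,
$$\mathcal D_w(\sqrt f)\le\mathcal E_w(f),\qquad\mathcal E_w(a+h^2)\le C\log(e/a)\,\mathcal D_w(h). \tag{2}$$
If $\chi$ is another weight, then $(\chi f)_i^w=\chi_i^wf_i^{w\chi}$. This gives the chain rule
$$\mathcal E_w(\chi f)=\mathcal E_{w\chi}(f)+\mathbb E[w\chi fV_\chi],\qquad V_\chi=\sum_i\log(\chi/\chi_i^w). \tag{3}$$
Finally, if $X^{(i)}$ is $X$ with its $i$-th entry resampled,
$$\mathcal D_w(f)=\frac12\sum_i\mathbb E\Big[\frac{w(X)w(X^{(i)})}{\mathbb E_iw(X)}\,|f(X)-f(X^{(i)})|^2\Big]. \tag{4}$$

**The perimeter.** Call nonnegative functions $\theta_1,\dots,\theta_n$ *admissible* if $\sum_i(\theta_i^2+\mathbb E_i\theta_i^2)\le1$ everywhere. With $\rho(a,b)=|a-b|+a\log_+(a/b)$, define
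$$\mathrm{Per}(w)=\sup_{\theta\text{ admissible}}\ \sum_i\mathbb E[\rho(w,\mathbb E_iw)\,\theta_i].$$

**Lemma 1.** $\mathrm{Per}(\mathbf 1_{\mathcal Y})\le3\sqrt n\,p$.

*Proof.* Outside $\mathcal Y$ we have $\rho\le1$ and $\sum_i\theta_i\le\sqrt n$, which contributes at most $\sqrt n\,p$. Let $q=\mathbb E_i\mathbf 1_{\mathcal Y}$. Since $\sqrt q\log(1/q)\le1-q$,
$$\mathbb E_i[\mathbf 1_{\mathcal Y}\,\rho(1,q)\theta_i]\le\sqrt q\,\rho(1,q)\sqrt{\mathbb E_i\theta_i^2}\le2(1-q)\sqrt{\mathbb E_i\theta_i^2}.$$
So $\mathcal Y$ contributes at most $2\,\mathbb E\big[\mathbf 1_{\mathcal Y^c}\sum_i\sqrt{\mathbb E_i\theta_i^2}\big]\le2\sqrt n\,p$. ∎

Let $T_t=\prod_i\big(e^{-t}I+(1-e^{-t})\mathbb E_i\big)$. This is a symmetric Markov semigroup with generator $-\sum_i\nabla_i$, and it commutes with each $\mathbb E_i$. For $H$ with values in a Euclidean space, set
$$\Gamma(H)=\sum_i\big(|\nabla_iH|^2+\mathbb E_i|\nabla_iH|^2\big).$$
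Jensen's inequality gives $\Gamma(T_sH)\le T_s\Gamma(H)$. Hence, if $|H|\le1$,
$$t\,\Gamma(T_tH)\le\int_0^tT_s\Gamma(T_{t-s}H)\,ds=T_t|H|^2-|T_tH|^2\le1. \tag{5}$$

**Lemma 2.** *Let $G$ be vector valued with $|G|\le1$. Put $H=wG$ and $N=\mathbb E\langle H,H-T_tH\rangle$. Then*
$$N\le t\,\mathcal D_w(G)+4\sqrt t\,\mathrm{Per}(w),\qquad\mathbb E|H-T_tH|^2\le N,\qquad t\,\mathcal D_1(T_tH)\le N.$$
*In particular,*
$$\mathrm{Var}(wG)\le2\mathcal D_w(G)+8\,\mathrm{Per}(w). \tag{6}$$

*Proof.* Let $W=\int_0^tT_sH\,ds$. The eigenvalues of $\sum_i\nabla_i$ are nonnegative integers $k$. Expanding in eigenfunctions, and noting that $(1-e^{-tk})^2$, $tke^{-2tk}$ and $(1-e^{-tk})^2/(tk)$ are all at most $1-e^{-tk}$, gives the second and third inequalities, as well as $\mathcal D_1(W)\le tN$.

By (5) and Minkowski's inequality, the functions $|\nabla_iW|/(2\sqrt t)$ are admissible. We also have
$$N=\sum_i\mathbb E\langle\nabla_iH,\nabla_iW\rangle,\qquad\nabla_iH=w(G-G_i^w)+(w-\mathbb E_iw)G_i^w.$$
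Therefore $N\le\sqrt{\mathcal D_w(G)\,tN}+2\sqrt t\,\mathrm{Per}(w)$, which implies the first inequality. For (6), take $t=1$ and use $N\ge(1-e^{-1})\mathrm{Var}(H)$. ∎

The next lemma is the entropic counterpart of (6). It treats many functions together and pays for the perimeter only once.

**Lemma 3.** *Let $D>0$. Consider finitely many functions $f_j\ge0$ with $\sum_jf_j\le1$, and sets $A_j$ with $\mathbb P[A_j]\le e^{-D}$. Then*
$$D\sum_j\mathbb E[w^2f_j\mathbf 1_{A_j}]\le C\Big(\sum_j\mathcal E_w(f_j)+\sqrt D\,\mathrm{Per}(w)\Big)+2\sum_j\mathbb E[wf_j].$$

*Proof.* Put $t=1/D$, $Q=\sum_j\mathcal E_w(f_j)$, $h_j=w\sqrt{f_j}$ and $u_j=T_th_j$. Let $U=(u_j)_j$. Lemma 2 with $G=(\sqrt{f_j})_j$, together with (2), gives $N/t\le Q+4\sqrt D\,\mathrm{Per}(w)$. We claim that
$$\sum_j\mathcal E_1(u_j^2)\le C\big(Q+\sqrt D\,\mathrm{Per}(w)\big). \tag{7}$$

Fix $i$ and $j$, and drop the index $j$. Set $\bar w=\mathbb E_iw$, $\gamma=\sqrt{f_i^w}$ and $b=T_t(\bar w\gamma)$. The function $b$ does not depend on $x_i$, and
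$$b-\mathbb E_iu=T_t\mathbb E_i[w(\gamma-\sqrt f)]\ge0.$$
By (1), the mean square of this difference is at most $\mathbb E[w\phi(f,\gamma^2)]$. Hence
$$\sum_{i,j}\mathbb E(u-b)^2\le\mathcal D_1(U)+Q\le N/t+Q. \tag{8}$$
With $\ell=\log(u/b)$, (1) also gives $\phi(u^2,b^2)\le C(u-b)^2+Cu^2\ell\,\mathbf 1_{\ell>4}$.

Fix $x$ with $\ell=\ell(x)>4$. In the average $u(x)=T_th(x)$, the points where both $\sqrt f\le e^{\ell/4}\gamma$ and $w\le e^{\ell/4}\bar w$ contribute at most $e^{\ell/2}b(x)\le u(x)/2$. So one of the two sets where these inequalities fail contributes at least $u(x)/4$.

On the first set, $w\phi(f,\gamma^2)\ge h^2\ell/4$. On the second, $\log(w/\bar w)\ge\ell/4$. Moreover $u(x)\le2|\nabla_iu(x)|$, because $\mathbb E_iu\le b$. Using Jensen's inequality in the first case, we obtain
$$u^2\ell\,\mathbf 1_{\ell>4}\le64\,T_t[w\phi(f,\gamma^2)]+32\,|\nabla_iu|\;T_t[h\log_+(w/\bar w)].$$
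Take expectations and sum over $i$ and $j$. The first term gives $64Q$. For the second, use the symmetry of $T_t$, Cauchy–Schwarz in $j$, and $\sum_jh_j^2\le w^2$. It is at most
$$32\sum_i\mathbb E\Big[w\log_+(w/\mathbb E_iw)\,\big(T_t|\nabla_iU|^2\big)^{1/2}\Big]\le32\sqrt D\,\mathrm{Per}(w),$$
since the functions $(t\,T_t|\nabla_iU|^2)^{1/2}$ are admissible by (5). With (8) and the minimum property, this proves (7).

Since $\mathbb Ee^{D\mathbf 1_{A_j}}\le2$, the variational formula for entropy and Proposition 1 give
$$D\,\mathbb E[u_j^2\mathbf 1_{A_j}]\le\mathcal E_1(u_j^2)+\mathbb Eu_j^2 .$$
To conclude, use $h_j^2\le2u_j^2+2(h_j-u_j)^2$, $\sum_j\mathbb E(h_j-u_j)^2\le N$ and $\mathbb Eu_j^2\le\mathbb E[wf_j]$. ∎

**Variance.** We use the following standard criterion.

**Lemma 4.** *Suppose that $\mu[h=1]\le K\mathcal D_\mu(h)$ for all $h:\mathcal X\to[0,1]$ such that*
$$\mu[h>0]\le\min\big(1/2,\ 8\mu[h=1]\big). \tag{9}$$
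*Then $\mu$ satisfies $\mathrm{ES}(24K)$.*

*Proof.* Let $f\ge0$ satisfy $\mu[f>0]\le1/2$. For $k\in\mathbb Z$ put $a_k=\mu[f>2^k]$ and $h_k=\min(1,(2^{-k}f-1)_+)$. Whether or not $h_k$ satisfies (9), we have $a_{k+1}\le K\mathcal D_\mu(h_k)+a_k/8$. By (4), $\sum_k4^k\mathcal D_\mu(h_k)\le\mathcal D_\mu(f)$.

Hence $S=\sum_k4^ka_k$ satisfies $S/4\le K\mathcal D_\mu(f)+S/8$, and $\mu[f^2]\le3S\le24K\mathcal D_\mu(f)$. Apply this to the positive and negative parts of a function minus its median. ∎

*Proof of Proposition 2.* Fix a small universal $\lambda>0$ and start from $\mathcal Y_0=\mathcal Y$. Call $h:\mathcal X\to[0,1]$ an *obstruction* for $\mathcal Y_k$ if it vanishes outside $\mathcal Y_k$, satisfies (9) for the law of $X$ conditioned on $\mathcal Y_k$, and has
$$\mathcal D_{\mathbf 1_{\mathcal Y_k}}(h)<\lambda\,\mathbb P[h=1].$$
While an obstruction $h_k$ exists, set $\mathcal Y_{k+1}=\mathcal Y_k\setminus\{h_k=1\}$. The process stops at a nonempty set $\mathcal Z$, on which $\mathrm{ES}(24/\lambda)$ holds by Lemma 4.

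After $k\ge1$ steps, let $F=\max_{l<k}h_l$. The removed probability is $\delta=\mathbb P[F=1]$, and $\mathbb P[F>0]\le8\delta$. Suppose $x,y\in\mathcal Y$ and $F(x)>F(y)$. Then $y$ has not been removed. Choosing $l$ with $F(x)=h_l(x)$, both points lie in $\mathcal Y_l$, and $F(x)-F(y)\le h_l(x)-h_l(y)$. Since $\mathbb E_i\mathbf 1_{\mathcal Y_l}\le\mathbb E_i\mathbf 1_{\mathcal Y}$, formula (4) gives
$$\mathcal D_{\mathbf 1_{\mathcal Y}}(F)\le\sum_{l<k}\mathcal D_{\mathbf 1_{\mathcal Y_l}}(h_l)\le\lambda\delta .$$

We first check that $\delta$ never exceeds $\delta_0=e^{-72}$. At the first step where it did, we would have $\mathbb P[F>0]\le8\delta_0+1/2\le3/4$. Then (6) and Lemma 1 would give
$$\delta/4\le\mathrm{Var}(F)\le2\lambda\delta+24\sqrt n\,p,$$
which is impossible when $\lambda$ and $\sqrt n\,p$ are small enough.

If nothing is removed there is nothing more to prove. Otherwise apply Lemma 3 with $w=\mathbf 1_{\mathcal Y}$, the single function $(\delta+F^2)/2$, the set $\{F=1\}$, and $D=\log(1/\delta)\ge72$. By (2),
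$$D\delta/2\le C\lambda D\delta+C\sqrt{Dn}\,p+9\delta .$$
For small $\lambda$ this gives $\delta\sqrt D\le C\sqrt n\,p$. ∎

**Entropy.** The next lemma absorbs a potential $\Delta$ by lowering the weight.

**Lemma 5.** *Let $w$ be a weight, $\Delta\ge0$ a function, $\kappa>0$ and $M=\mathbb E[w\Delta]$. There is a weight $\chi$ such that $w'=w\chi$ satisfies*
$$\mathcal E_w(\chi f)+\mathbb E[w'f\Delta]\le\mathcal E_{w'}(f)+\kappa\,\mathbb E[w'f]\quad\text{for all }f\ge0, \tag{10}$$
$$\mathbb P[w'<1]\le\mathbb P[w<1]+M/\kappa, \tag{11}$$
$$\mathrm{Per}(w')\le\mathrm{Per}(w)+C\sqrt{M\,\mathbb P[w'<1]}. \tag{12}$$

*Proof.* Work on the support of $w$, setting $\chi=0$ elsewhere. The map
$$S\chi=\min\Big(1,\ \big(e^{\kappa-\Delta}\textstyle\prod_i\chi_i^w\big)^{1/n}\Big)$$
is continuous and order preserving. Its iterates from the constant $1$ are positive and decrease to a fixed point, which is our $\chi$. Wherever $\chi>0$ we have $V_\chi\le\kappa-\Delta$, so (3) gives (10).

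Each iterate $\psi$ satisfies $S\psi\le\psi$. Thus $V_\psi\ge\kappa-\Delta$ where $\psi<1$, while $V_\psi\ge0$ where $\psi=1$. With $r_i=\psi/\psi_i^w$ we have $\mathbb E[w(r_i-1)]=0$. Integrating against $w$ therefore gives
$$\kappa\,\mathbb E[w\mathbf 1_{\psi<1}]+\sum_i\mathbb E[w(r_i-1-\log r_i)]\le M.$$
Now $\rho(\psi,\psi_i^w)$ is at most $1-r_i$ if $r_i\le1$, and at most $2\log r_i$ otherwise. Its square is thus at most $8(r_i-1-\log r_i)$. Passing to the limit, with $\rho_i=\rho(\chi,\chi_i^w)$,
$$\kappa\,\mathbb E[w\mathbf 1_{\chi<1}]+\tfrac18\sum_i\mathbb E[w\rho_i^2]\le M. \tag{13}$$
This proves (11).

Since $\mathbb E_iw'=\chi_i^w\,\mathbb E_iw$, we have $\rho(w',\mathbb E_iw')\le\rho(w,\mathbb E_iw)+w\rho_i$. It remains to bound $\sum_i\mathbb E[w\rho_i\theta_i]$ for admissible $\theta$. By Cauchy–Schwarz and (13), the set $B=\{w'<1\}$ contributes at most $\sqrt{8M\,\mathbb P[B]}$.

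Outside $B$ we have $w=\chi=1$. Fix all entries but the $i$-th, and put $q=\mathbb E_i\mathbf 1_{B^c}$ and $\sigma=\rho(1,\chi_i^w)$. We may assume $q>0$. Then
$$q\sigma^2\le18(1-q)\,\mathbb E_i[w\rho_i^2].$$
This is immediate if $q\le1/2$. If $q>1/2$, it follows from $\sigma\le3(1-\chi_i^w)$ and
$$q(1-\chi_i^w)=\mathbb E_i[w\mathbf 1_B(\chi_i^w-\chi)]\le\sqrt{(1-q)\,\mathbb E_i[w\rho_i^2]}.$$
Consequently
$$\mathbb E_i[\mathbf 1_{B^c}\rho_i\theta_i]\le\sigma\sqrt{q\,\mathbb E_i\theta_i^2}\le C\sqrt{\mathbb E_i[w\rho_i^2]}\,\sqrt{\mathbb E_i\mathbf 1_B\;\mathbb E_i\theta_i^2}.$$
By Cauchy–Schwarz, (13) and admissibility, the expectations of these terms sum to at most $C\sqrt{M\,\mathbb P[B]}$. ∎

We also need a way to pass from small sets to entropy.

**Lemma 6.** *There is a universal $\eta\in(0,1/18]$ with the following property. Let $0<a_0\le1/e$. Suppose that $\mu$ satisfies $\mathrm{ES}(K)$, and that*
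$$\mu[f\mathbf 1_A]\le\frac{K\mathcal E_\mu(f)}{\log(1/\mu[A])}+\eta\,\mu[f]\quad\text{whenever }f\ge0\text{ and }0<\mu[A]\le a_0. \tag{14}$$
*Then $\mu$ satisfies $\mathrm{AT}(C_0K)$, where $C_0$ depends only on $a_0$.*

*Proof.* For $r\ge1$ put $\psi_r(s)=\min(1,(s-2)_+/r)$. Direct integration gives
$$\int_1^\infty\psi_r(s)^2\log r\,dr\le C\phi(s,1). \tag{15}$$
Define
$$J_r(s,t)=(\psi_r(s)-\psi_r(t))^2\,\min\Big(\log r,\ 1+\log_+\frac{\psi_r(s)}{\psi_r(t)}\Big).$$
We claim that $\int_1^\infty J_r(s,t)\,dr\le C\phi(s,t)$. There are three cases.

- If $t\ge4$, then $\psi_r(s)/\psi_r(t)\le\max(1,2s/t)$ and $\int_1^\infty(\psi_r(s)-\psi_r(t))^2dr\le4(s-t)^2/\max(s,t)$. The claim follows from (1).
- If $t<4$ and $s\le8$, use $|\psi_r(s)-\psi_r(t)|\le|s-t|/r$ and (1).
- If $t<4$ and $s>8$, use (15) and $\phi(s,1)\le C\phi(s,t)$.

Let $f\ge0$ with $\mu f=1$. For $r\ge1/a_0$ put $a_r=\mu[f\ge r+2]\le1/r$ and $g_r=a_r+\psi_r(f)^2$. When $a_r>0$, (1) and the minimum property give
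$$\frac{\log r}{\log(1/a_r)}\,\mathcal E_\mu(g_r)\le C\sum_i\mu[J_r(f,\mu_if)].$$
Apply (14) to $g_r$ and $\{f\ge r+2\}$, absorb the term $\eta a_r$, multiply by $\log r$ and integrate. The claim and (15) yield
$$I:=\int_{1/a_0}^\infty a_r\log r\,dr\le CK\mathcal E_\mu(f)+C\eta\,\mathrm{Ent}_\mu f,$$
with $C$ independent of $a_0$.

When $s$ is large in terms of $a_0$, we have $\phi(s,1)\le2\int_{1/a_0}^{s-2}\log r\,dr$. For the remaining $s$, we have $\phi(s,1)\le C'(\sqrt s-1)^2$, where $C'$ depends on $a_0$. Hence
$$\mathrm{Ent}_\mu f=\mu[\phi(f,1)]\le2I+C'\mu[(\sqrt f-1)^2].$$
Finally, $\mu[(\sqrt f-1)^2]\le2\,\mathrm{Var}_\mu\sqrt f\le2K\mathcal E_\mu(f)$ by (2). A small enough $\eta$ completes the proof. ∎

*Proof of Proposition 3.* Take $\eta$ from Lemma 6. Let $R\ge2$ be a universal constant, chosen in Step 2. Let $\lambda=\lambda_0\varepsilon^2$, where $\lambda_0$ is a small universal constant, chosen last. Let $m$ be the least integer with $R^m\ge n$, and put
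$$D_k=(8/\eta)R^{m-k},\qquad0\le k\le m+1.$$
We construct weights $w_0=\mathbf 1_{\mathcal Y}\ge w_1\ge\dots\ge w_{m+1}$ and keep track of
$$\Pi_k=\max\big(\mathrm{Per}(w_k),\ \sqrt{D_k}\;\mathbb P[w_k<1]\big).$$

*Step 1: a potential for each scale.* For $k\le m$ we find $\Delta_k\ge0$ with
$$\mathbb E[w_k\Delta_k]\le C\lambda\sqrt{D_k}\,\Pi_k,$$
such that, for $D=D_k$, all $f\ge0$ and all $A$ with $\mathbb P[A]\le e^{-D}$,
$$\Lambda(f,A):=\lambda D\,\mathbb E[w_kf\mathbf 1_A]-2\lambda\,\mathbb E[w_kf]-\mathcal E_{w_k}(f)\le\mathbb E[w_kf\Delta_k]. \tag{16}$$

For $k=0$, take $\Delta_0=\lambda\sum_i\log(1/\mathbb E_i\mathbf 1_{\mathcal Y})$ on $\mathcal Y$. Then $\mathbb E[w_0\Delta_0]\le\lambda np\le\lambda\sqrt{D_0}\,\Pi_0$. As at the end of Lemma 3,
$$D\,\mathbb E[w_0f\mathbf 1_A]\le\mathcal E_1(w_0f)+\mathbb E[w_0f].$$
So (3) gives (16), in this case for every $D\ge D_0$.

For $k\ge1$, define on the nonnegative functions on the support of $w_k$
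$$\Psi(F)=\sup\Big\{\sum_j\Lambda(f_j,A_j):\ \sum_jf_j\le F\Big\},$$
where the supremum is over finite families of pairs $(f_j,A_j)$ as in (16). The function $\Psi$ is finite, nonnegative, concave and positively homogeneous. Since $w_k\le w_k^2+\mathbf 1_{w_k<1}$, Lemma 3 gives $\Psi(1)\le C\lambda\sqrt{D_k}\,\Pi_k$ when $\lambda$ is small.

By homogeneity, a supergradient of $\Psi$ at the interior point $1$ is a linear form that dominates $\Psi$ and agrees with it at $1$. It is nonnegative, and we write it as $F\mapsto\mathbb E[w_kF\Delta_k]$. This gives (16).

*Step 2: growth of the perimeter.* Define $w_{k+1}=w_k\chi_k$ by Lemma 5, with $\Delta=\Delta_k$ and $\kappa=\kappa_k:=\eta\lambda D_k/4$. By (11) and (12),
$$\sqrt{D_k}\;\mathbb P[w_{k+1}<1]\le C_1\Pi_k,\qquad\mathrm{Per}(w_{k+1})\le(1+C\sqrt\lambda)\,\Pi_k,$$
where the constants depend on neither $R$ nor $\lambda$. Choose $R\ge C_1^2$. Then $\Pi_{k+1}\le(1+C\sqrt\lambda)\Pi_k$. We have $\Pi_0\le C\sqrt n\,p$ by Lemma 1, and $m\le1+\log_2n$. So, for small $\lambda_0$, the weight $v=w_{m+1}$ satisfies
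$$\mathrm{Per}(v)+\mathbb P[v<1]\le Cn^{1/2+\varepsilon}p. \tag{17}$$

*Step 3: points of small weight.* Let $\chi$ minimize, among weights, the continuous functional
$$\mathcal E_v(\chi)+\lambda\,\mathbb E\Big[v\chi\log\frac1{v\chi}\Big]+\lambda\,\mathbb E[v(1-\chi)].$$
Our final weight is $w=v\chi$. Comparison with $\chi=1$ gives $\mathbb E[v(1-\chi)]\le\mathbb P[v<1]$. Hence
$$\mathbb E[1-w]\le Cn^{1/2+\varepsilon}p. \tag{18}$$
By enlarging the constant in the statement, we may assume that the right sides of (17) and (18) are below any prescribed universal constant.

Differentiating the functional along $\chi(1-sf)$ at $s=0^+$, and using (3), gives
$$\mathcal E_v(\chi f)+\lambda\,\mathbb E[wf\log(1/w)]\le\mathcal E_w(f)+2\lambda\,\mathbb E[wf]\quad\text{for all }f\ge0. \tag{19}$$

*Step 4: small sets.* Let $\mu$ have density $w/\mathbb Ew$. Apply (16) to $\chi_k\cdots\chi_m\chi f$, then (10) at each of the stages $k,\dots,m$, and then (19). Since $\sum_{l\ge k}\kappa_l\le\eta\lambda D/2$ and $4\lambda\le\eta\lambda D/2$, we get
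$$D\,\mu[f\mathbf 1_A]+\mu[f\log(1/w)]\le\mathcal E_\mu(f)/\lambda+\eta D\,\mu[f]. \tag{20}$$
This holds whenever $\mathbb P[A]\le e^{-D}$ and $D\in\{D_1,\dots,D_m\}\cup[D_0,\infty)$.

Put $a_0=e^{-16/\eta}$ and suppose that $0<\mu[A]\le a_0$. Take the largest available $D\le\frac12\log(1/\mu[A])$, so that $D\ge\log(1/\mu[A])/(2R)$. The set $A'=A\cap\{w\ge e^{-D}\}$ satisfies
$$\mathbb P[A']\le e^{-D},\qquad D\mathbf 1_A\le D\mathbf 1_{A'}+\log(1/w).$$
Thus (20), applied to $A'$, proves (14) with $K=2R/\lambda$.

*Step 5: variance.* Let $h:\mathcal X\to[0,1]$ satisfy (9), and put $a=\mu[h=1]$. If $0<a\le a_0$, apply (14) to $a+h^2$ and $\{h=1\}$. By (2),
$$a\le(C/\lambda)\,\mathcal D_\mu(h)+9\eta a,$$
and $9\eta\le1/2$.

If $a>a_0$, put $g=(1+h^2)/2$. As $\mathbb Ew\ge1/2$, we have $a_0\le C\,\mathrm{Var}(\sqrt g)$ under the law of $X$. Also $|v\sqrt{\chi g}-\sqrt g|\le1-w$. Apply (6) with weight $v$ and $G=\sqrt{\chi g}$, followed by (2) and (19):
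$$a_0\le C\big(\mathcal D_\mu(h)+\lambda+\mathrm{Per}(v)+\mathbb E[1-w]\big).$$
Since $a_0$ is universal, the last three terms can be absorbed in the left side. So $\mathcal D_\mu(h)$ is bounded below by a universal constant.

In both cases $a\le(C/\lambda)\mathcal D_\mu(h)$. Lemma 4 gives $\mathrm{ES}(C/\lambda)$, and Lemma 6 then gives $\mathrm{AT}(C/\lambda)$. ∎

## 4 Examples

In this section $\mathcal A$ is the event of Proposition 3, $\mu$ is the law of $X$ given $\mathcal A$, and $K=C/\varepsilon^2$. For instance, if $p\le1/n$ and $n$ is large, the choice $\varepsilon=1/4$ gives a universal $K$ and $\mathbb P[\mathcal A]\ge1-Cn^{-1/4}$.

### 4.1 Bounded Differences on a Subset

**Corollary 1.** *For every $c$, every $f$ with $c$-bounded differences on $\mathcal Y$, and every $t>0$,*
$$\mathbb P\big[f(X)-\mathbb E[f(X)\mid\mathcal A]\ge t\ \big|\ \mathcal A\big]\le\exp\Big(-\frac{2t^2}{K\sum_ic_i^2}\Big).$$

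*Proof.* Under $\mu$, given all entries but the $i$-th, $f$ lies in an interval of length $c_i$. The entropic form of Hoeffding's lemma [5, Section 6.1] gives
$$\mathcal E_\mu(e^{sf})\le\frac{s^2}8\sum_ic_i^2\;\mu[e^{sf}].$$
By $\mathrm{AT}(K)$, the derivative of $s^{-1}\log\mu[e^{sf}]$ is at most $K\sum_ic_i^2/8$. Integrate and apply Chernoff's bound. ∎

Only neighbouring points of $\mathcal Y$ need to be compared, and no worst-case bound is used. Unlike the inequality of [8], the bound has neither an additive term nor the shift $p\sum_ic_i$. In exchange, the exponent loses the factor $K$.

### 4.2 Vector Valued Estimators

Let $f$ take values in $\mathbb R^d$ and satisfy Definition 2 for the Euclidean norm. An estimator that is stable on well behaved samples is a typical case. Put $s^2=\sum_ic_i^2$. Summing $\mathrm{ES}(K)$ over the components of $f$ gives $\mu[\|f-\mu f\|^2]\le Ks^2/2$. Corollary 1, applied to $\|f-\mu f\|$, then gives
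$$\mu\big[\|f-\mu f\|\ge s\sqrt{K/2}+t\big]\le e^{-2t^2/(Ks^2)}.$$
The bound does not depend on $d$.

### 4.3 Gibbs Sampling

Consider the chain that resamples a uniformly chosen entry from its conditional law under $\mu$. It never leaves $\mathcal Y$. By convexity and $\mathrm{AT}(K)$,
$$\mathrm{Ent}_\mu\Big(\frac1n\sum_i\mu_if\Big)\le\mathrm{Ent}_\mu f-\frac1n\mathcal E_\mu(f)\le\Big(1-\frac1{Kn}\Big)\mathrm{Ent}_\mu f.$$
Up to the factor $K$, relative entropy decays as fast as it does for independent entries.

Proposition 2 has a similar reading for graphs. Delete any fraction $p$ of the vertices of the $n$-dimensional cube, with $C\sqrt n\,p<1$. What remains contains an induced subgraph, on a fraction at least $1-C\sqrt n\,p$ of the vertices, whose Laplacian has spectral gap at least $1/C$. The gap of the whole cube is $2$.

## 5 Extension to general product spaces

### 5.1 Statement

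**Proposition 4.** *Propositions 2 and 3 hold when the $\mathcal X_i$ are standard Borel spaces and $\mathcal Y$ is measurable, with $\mathcal Z$ and $w$ measurable.*

### 5.2 Proof

Lemmas 1 to 4 hold for bounded measurable functions, with the same proofs. In the proof of Proposition 2, choose each obstruction so that $\mathbb P[h_k=1]$ is at least half the supremum over all obstructions. If the process does not stop, put $\mathcal Z=\bigcap_k\mathcal Y_k$. The bound on $\delta$ passes to the limit.

If $h$ were an obstruction for $\mathcal Z$, the minimum property would give
$$\mathcal D_{\mathbf 1_{\mathcal Y_k}}(h)\le\mathcal D_{\mathbf 1_{\mathcal Z}}(h)+n\,\mathbb P[\mathcal Y_k\setminus\mathcal Z].$$
It would then be an obstruction for $\mathcal Y_k$ for all large $k$, contradicting $\mathbb P[h_k=1]\to0$. Lemma 4 gives $\mathrm{ES}(C)$ for bounded functions, and truncation gives it in general.

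For Proposition 3, take increasing finite partitions that generate each factor, and let $\mathcal F_k$ be the product $\sigma$-fields. Choose $\mathcal Y^k\in\mathcal F_k$ with $\mathbb P[\mathcal Y^k\triangle\mathcal Y]\to0$, and let $w^k$ be given by the finite case. A subsequence converges weakly in $L^2$ to some $w$ with $0\le w\le\mathbf 1_{\mathcal Y}$ and $\mathbb Ew\ge1-Cn^{1/2+\varepsilon}p$. Let $\mu^k$ and $\mu$ be the corresponding distributions, and let $K=C/\varepsilon^2$.

Let $f$ and $b_i$ take values in $[1/M,M]$, with $b_i$ not depending on $x_i$. Write $f^k$ and $b_i^k$ for their conditional expectations given $\mathcal F_k$. The finite case and the minimum property give
$$\mathrm{Ent}_{\mu^k}f^k\le K\sum_i\mu^k[\phi(f^k,b_i^k)].$$
Since $f^k$ and $b_i^k$ converge strongly in $L^2$, we obtain $\mathrm{Ent}_\mu f\le K\sum_i\mu[\phi(f,b_i)]$.

For a general integrable $f\ge0$, apply this to $f$ and $\mu_if$, both clipped to $[1/M,M]$. Clipping both arguments does not increase $\phi$. Letting $M\to\infty$ and using Fatou's lemma gives $\mathrm{AT}(K)$. ∎

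## 6 Conclusion

In any product space, an event whose complement has probability much smaller than $n^{-1/2}$ contains an almost equally likely event on which the Efron–Stein inequality holds with a universal constant. Below $n^{-1/2-\varepsilon}$ the same is true for tensorization of entropy, with a constant depending only on $\varepsilon$, provided that the smaller event may be randomized. Whether $\varepsilon$ can be removed remains open. In our proof it comes only from the growth of the perimeter across scales.
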